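\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand\ex{\mathrm{E}}
\newcommand\var{\mathrm{Var}}
\newcommand\cov{\mathrm{Cov}}
\newcommand\dd{\mathrm{d}}
\newcommand\Pn{\mathbb{P}_n}
\newcommand\tO{\tilde O}
\theoremstyle{plain}
  \newtheorem{theorem}{Theorem}[section]
  \newtheorem{lemma}[theorem]{Lemma}
  \newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
  \newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Efficient estimation of the mean survival time under cross sectional sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that the mean survival time of a population is to be estimated from the elapsed
durations and the covariates in one cross section. In the accelerated failure time model no
uniformly consistent estimator exists, whatever is known about the covariates. For the Cox
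model an efficient $\sqrt n$-consistent estimator is constructed, without any smoothness of
the baseline. It suffices that the covariates affect survival and that their distribution is
known, or has mean zero, or merely has two independent components. The minimax rate is found
for all values of the regression parameter.
\end{abstract}

\section{Introduction}
Let $T$ be a survival time and let $W$ be a $k$-vector of covariates with distribution $H$ at
onset. Their joint distribution is described by the core model. If onsets are stationary, a
cross section yields independent copies $(X_1,Z_1),\dots,(X_n,Z_n)$ of the time elapsed since
onset and the covariate vector, with distribution
\begin{equation}\label{dens}
  P(\dd x,\dd z)=\frac{\bar G(x|z)}{\tau}\,\dd x\,H(\dd z),\qquad \tau=\ex T,
\end{equation}
where $\bar G(\cdot|w)$ is the survival function of $T$ given $W=w$; see Van Es, Klaassen and
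Oudshoorn (2000).

This paper is about the constant $\tau$. It converts prevalence into incidence (Keiding, 1991),
and it converts the density of $X$ into the survival curve. Since that density equals $1/\tau$
at the origin when $T>0$, the usual approach is to estimate a decreasing density at its
boundary. The maximum likelihood estimator is inconsistent there. Its repairs need smoothness
near zero and converge at nonparametric rates such as $n^{-1/3}$; see Woodroofe and Sun (1993),
Kulikov and Lopuha\"a (2006), and, for applications, Keiding et al.\ (2012).

The two standard core models are the Accelerated Failure Time (AFT) model,
$\bar G(x|w)=\bar G(e^{\theta^\top w}x)$, and the Cox Proportional Hazards (PH) model,
\begin{equation}\label{PH}
  \bar G(x|w)=\exp\{-e^{\theta^\top w}\Lambda(x)\}.
\end{equation}
Klaassen, Mokveld and Van Es (2003) studied efficient estimation of $\theta$ in the AFT model
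when $H$ is known or has mean zero. We ask what such knowledge of $H$ is worth for estimating
$\tau$.

The answer is different in the two models. The obstacle to estimating $\tau$ is the unknown
fraction of individuals who fail almost at once and are therefore almost never sampled. In the
AFT model this fraction is the same for all values of the covariates, so it leaves no trace. In
the PH model early failures fall mainly on individuals at high risk. They distort the covariate
distribution of all survivors, and the whole sample can be used to measure the distortion.

It will be shown that in the PH model the minimax rate for $\tau$ is
\begin{equation}\label{rate}
  \varepsilon_n(\theta)=\min\Big\{1,\frac{1}{\sqrt n\,\varrho(\theta)}\Big\},
\end{equation}
with $\varrho(\theta)=|\theta|$ if $H$ is known or has mean zero. No numerical knowledge of $H$
is needed if $W$ consists of two independent parts, such as a randomized treatment and a
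prognostic factor. Then \eqref{rate} holds with $\varrho(\theta)=|\theta_1||\theta_2|$. In all
three cases an efficient estimator exists wherever $\varrho(\theta)>0$. The covariates are
assumed to be bounded, and $T$ needs only to be nondegenerate with a moment of order greater
than one. The results do rely on proportionality of the hazards at short durations. Indeed, a
Weibull regression belongs to both models, and its mean is estimable within only one of them.

No parametric rate for $\tau$ with an unspecified baseline in continuous time seems to be on
record. McLain et al.\ (2014) fit a discrete PH model to grouped current durations. Roy, Fine
and Kosorok (2019) treat the AFT model with $H$ unknown, and they leave open whether the sampled
covariates carry usable information in the PH model. Selection of covariates among survivors
has been used to estimate relative effects by Yashin et al.\ (1999) and by Chan (2013). Our
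analysis of the likelihood follows the method of Huang (1996) for current status data, which
combines a cube root rate with a score equation in the least favorable direction. Attaining
efficiency through a growing set of moment conditions is an idea of Chamberlain (1987).

In Section \ref{unknown} nothing is assumed about $H$. The data then determine $(\tau,H)$ only
up to a curve, and this curve is estimated at rate $\sqrt n$. In Section \ref{restricted} the
curve is intersected with the model for $H$, which gives the information bound, the minimax
rate and an efficient estimator. The proofs of four lemmas are collected in Section
\ref{append}.

\section{Unknown core distribution of the covariates}\label{unknown}
\subsection{Model representation}
In \eqref{PH} let $\Lambda:(0,\infty)\to[0,\infty]$ be nondecreasing and left continuous. Jumps,
flat parts and $\Lambda(0+)>0$ are allowed. Write $S=\Lambda(X)$ and
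\[
  r(z)=e^{\theta^\top z},\quad \mu(z)=\int_0^\infty e^{-r(z)\Lambda(x)}\dd x,\quad
  f(x|z)=\frac{e^{-r(z)\Lambda(x)}}{\mu(z)},\quad j=\frac{\tau}{\mu}.
\]
Then $f$ is the conditional density of $X$, and the distribution $Q$ of $Z$ satisfies
$\dd H=j\,\dd Q$. We write $H\chi$ for $\int\chi\,\dd H$, and likewise for other measures. The
empirical distribution is $\Pn$, and $\|\cdot\|$ is the norm of $\mathcal L_2(P)$.

Fix a compact set $\Theta\subset\mathbb R^k$ and a compact interval
$\mathcal T\subset(0,\infty)$, both with nonempty interior. Fix also a distribution $H_*$ with
compact support $\mathcal Z$ and nonsingular covariance matrix, and a number $K>1$. Let
$\mathcal P_K$ be the set of triples $(\theta,\Lambda,H)$ such that
\begin{itemize}
\item[(C1)] $1/K\le \dd H/\dd H_*\le K$,
\item[(C2)] $\tau\in\mathcal T$, and $\Theta$ contains the ball of radius $1/K$ around $\theta$,
\item[(C3)] $\ex T^{1+1/K}\le K$,
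\item[(C4)] $\var\, S\ge 1/K$.
\end{itemize}
For a single distribution, (C3) and (C4) hold for large $K$ as soon as $T$ has a moment of order
greater than one and is not degenerate given $T>0$. The estimators will not use $H_*$ or $K$.
The letter $C$ denotes positive constants that depend only on $\Theta,\mathcal T,H_*,K$, and
functions of $z$ are considered on $\mathcal Z$.

The distribution \eqref{dens} does not change if $\Lambda,H,\tau$ are replaced by
\begin{equation}\label{curve}
  \Lambda+c,\qquad \dd H_c=\frac{e^{cr}\,\dd H}{He^{cr}},\qquad \tau_c=\frac{\tau}{He^{cr}}.
\end{equation}
This leads to the following negative result, which is of the type studied by Donoho (1988).

\begin{proposition}\label{neg}
Let $P$ belong to the AFT model with $\theta$ and $H$ known, or to the PH model with $\theta$
known and $H$ unknown. There is an $\epsilon>0$ such that, for every $n$ and every estimator
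$T_n$, the supremum of the probability of $|\log(T_n/\tau)|>\epsilon$ over any total variation
neighborhood of $P$ in the model is at least $1/2$.
\end{proposition}
\begin{proof}
In the AFT model take $\bar G_N(x)=\{\bar G(x)+\bar G(Nx)\}/2$. In the PH model take
$\Lambda_N(x)=\Lambda(x)+c\min(1,Nx)$ and the covariate distribution $H_c$, for some $c>0$. By
dominated convergence the observed distributions tend to $P$ in total variation as
$N\to\infty$. The means tend to $\tau'=\tau/2$ and $\tau'=\tau_c$, respectively. Take
$\epsilon=\log(\tau/\tau')/3$.
\end{proof}

The next lemma shows that \eqref{curve} is the only direction in which the PH model
degenerates. For $t\in\mathbb R^k$ and square integrable $a(X)$ define
\[
  u_{t,a}=-r(Z)\{t^\top Z\,S+a(X)\},\qquad m_{t,a}=\ex(u_{t,a}|Z),\qquad
  u^\circ_{t,a}=u_{t,a}-m_{t,a}.
\]
The last function is the conditional score when $(\theta,\Lambda)$ moves in direction $(t,a)$.

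\begin{lemma}\label{basic}
On $\mathcal P_K$ the following hold for bounded $g(Z)$ and square integrable $a(X)$ and $b(Z)$.
\begin{itemize}
\item[(i)] For all $z$ we have $1/C\le\mu(z)\le C$, $\ex(e^{S/C}|Z=z)\le C$ and
  $|\ex(a|Z=z)|\le C\|a\|$. The interval $\{\Lambda\le C\}$ has length at least $1/C$.
\item[(ii)] $\var\, g\le C\|gS+a+b\|^2$.
\item[(iii)] For some real $c$, $\ |t|+\|a-c\|+\|b-cr\|\le C\|u_{t,a}+b\|$.
\end{itemize}
\end{lemma}

By (i), the norms of $\mathcal L_2(H)$ and $\mathcal L_2(Q)$ are equivalent. For
$\chi\in\mathcal L_2(H)$ put
\[
  \bar\chi=\chi-\frac{H[\chi r]}{Hr},\qquad \kappa(\chi)=-H\bar\chi=\frac{\cov_H(\chi,r)}{Hr}.
\]
Smoothness of $\Lambda$ will not be needed, because the least favorable directions turn out to
be smooth functions of $\Lambda$ itself.

\begin{lemma}\label{riesz}
For $\beta\in\mathbb R^k$ and $\chi\in\mathcal L_2(H)$ there is a unique pair $(t^*,a^*)$ with
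$\ex a^*=0$ such that
\begin{equation}\label{rep}
  \ex[u^\circ_{t^*,a^*}u_{t,a}]=\beta^\top t+H[\bar\chi\,m_{t,a}]\qquad\text{for all }t,a.
\end{equation}
It is linear in $(\beta,\chi)$, it satisfies $|t^*|+\|a^*\|\le C(|\beta|+\|\chi\|)$, and
$a^*(X)=A(S)$ for a function $A$. If $\chi$ is bounded, then
\begin{equation}\label{smooth}
  |A(s)|+|A'(s)|\le C(|\beta|+\sup|\chi|)(1+|s|),\qquad s\in\mathbb R.
\end{equation}
\end{lemma}
\begin{proof}
Adding a constant to $a$ changes neither side of \eqref{rep}, since $H[\bar\chi r]=0$. If
$\ex a=0$, Lemma \ref{basic}(iii) with $b=-m_{t,a}$ shows that $\|u^\circ_{t,a}\|$ is equivalent
to $|t|+\|a\|$. The Riesz representation theorem gives $(t^*,a^*)$ and the norm bound.

By Lemma \ref{basic}(i), $m^*=m_{t^*,a^*}$ is bounded by $C(|\beta|+\|\chi\|)$. With $t=0$,
\eqref{rep} says that $\ex[(u^\circ_{t^*,a^*}-\bar\chi j)r\,|X]=0$. Given $X$, the vector $Z$
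has distribution $H_{-S}$. Hence $a^*(X)=A(S)$ with
\[
  A(s)=-\frac{H_{-s}[r(m^*+\bar\chi j+s\,r\,t^{*\top}z)]}{H_{-s}[r^2]}.
\]
The derivative of $s\mapsto H_{-s}g$ is $-\cov_{H_{-s}}(g,r)$, which yields \eqref{smooth}.
\end{proof}

Let $u^\circ_\chi$ denote $u^\circ_{t^*,a^*}$ for $\beta=0$, and define
\begin{equation}\label{psi}
  \psi_\chi=\bar\chi j+\kappa(\chi)-u^\circ_\chi .
\end{equation}
This function has mean zero and is linear in $\chi$. It satisfies $\|\psi_\chi\|\le C\|\chi\|$
and $|\psi_\chi|\le C(1+S)\sup|\chi|$.

\subsection{Existence of a $\sqrt n$-consistent estimator of the curve}
Let $(\hat\theta,\hat\Lambda)$ maximize $\prod_i f(X_i|Z_i)$ over $\theta\in\Theta$ and all
nondecreasing $\Lambda$. Given its values at the observations, it is best to take $\Lambda$
constant on each $(X_{(i-1)},X_{(i)}]$, with $X_{(0)}=0$, and infinite beyond $X_{(n)}$. As
constants added to $\Lambda$ are immaterial, we take $\hat\Lambda(X_{(1)})=0$. The maximum
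exists because the likelihood tends to zero as $\Lambda(X_{(n)})\to\infty$. Let
$\hat r,\hat\mu,\hat f$ be the fitted functions. Estimate the curve \eqref{curve} by
\[
  \hat\mu_c=e^{-c\hat r}\hat\mu,\qquad \frac1{\hat\tau_c}=\Pn\frac1{\hat\mu_c},\qquad
  \hat H_c\chi=\hat\tau_c\,\Pn\frac{\chi}{\hat\mu_c},\qquad c\in\mathbb R.
\]
Note that
\begin{equation}\label{slope}
  \frac{\dd}{\dd c}\log\hat\tau_c=-\hat H_c\hat r\in[-C,-1/C].
\end{equation}
So there is a unique, unobservable, $c_0$ with $\hat\tau_{c_0}=\tau$. Write
$\hat H=\hat H_{c_0}$.

We write $U_n=\tO(a_n)$ if $U_n=O_P(n^\epsilon a_n)$ for every $\epsilon>0$, and $R_n$ stands
for any term that is $\tO(n^{-2/3})$. In this section all orders are uniform over
$\mathcal P_K$. Expectations and norms of random functions are taken with the data held fixed.

\begin{definition}
A sequence of random functions of $(x,z)$ is \emph{tame} if there is a constant $D$ such that,
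with probability tending to one, the $n$th function is a sum of at most $D$ products of at most
$D$ factors. Each factor has to be bounded by $B=(\log n)^D$ and has to be
\begin{itemize}
\item[(a)] a function of $x$ with total variation at most $B$, or
\item[(b)] a $B$-Lipschitz function of $\vartheta^\top z$ for some $|\vartheta|\le D$, or
\item[(c)] a polynomial in $z$ of degree at most $\log\log n$ with coefficients bounded by $B$.
\end{itemize}
\end{definition}

Sums and products of tame functions are tame. An order relation that holds for all tame
sequences holds uniformly over the functions with a given $D$, as is seen by choosing a nearly
worst one.

\begin{theorem}\label{main}
Uniformly over $\mathcal P_K$ we have $\hat\theta-\theta=O_P(n^{-1/2})$ and, for tame $\chi(z)$,
\begin{equation}\label{exp}
  \hat H\chi-H\chi=\Pn\psi_\chi+R_n=\tO(n^{-1/2}).
\end{equation}
\end{theorem}

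Two lemmas are needed. Put $\omega(y)=e^y-1-y\ge0$.

\begin{lemma}\label{emp}
Let $g$ be tame. Then $(\Pn-P)g=\tO(n^{-1/2})$. If $\|g\|=\tO(n^{-1/3})$, then $(\Pn-P)g=R_n$.
If $\Pn g\ge0$ and $Pe^g\le1+R_n$, then $P\omega(g)=R_n$ and $\|g\|=\tO(n^{-1/3})$.
\end{lemma}

By Lemma \ref{basic}(i) there is a constant $C_0$ such that the interval
$I=\{\Lambda\le C_0\log n\}$ satisfies
\begin{equation}\label{trunc}
  \sup_z\ex[(1+S)^4 1_{\{X\notin I\}}|Z=z]\le Cn^{-2}.
\end{equation}
In particular all $X_i$ lie in $I$ with probability tending to one.

\begin{lemma}\label{rates}
There are tame functions $\bar\Lambda(x)$ and $\ell(x,z)$ with the following properties, where
$\delta=\hat\theta-\theta$, $d=\bar\Lambda-\Lambda$ and $\alpha=\log(\hat\mu_{c_0}/\mu)$.
\begin{itemize}
\item[(i)] $|\delta|+\|d\|+\|\alpha\|+\|\ell\|=\tO(n^{-1/3})$, and $e^{-\alpha}$ is tame. With
  probability tending to one, $\alpha\ge-C$, and $\bar\Lambda=\hat\Lambda+c_0$ on $(0,X_{(n)}]$.
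\item[(ii)] $\sup_z\int|e^\ell f-\hat f|\,\dd x=O_P(n^{-2})$, $\ P\omega(\ell)=R_n$, and
  $\|\ell-u_{\delta,d}+\alpha\|=R_n$.
\item[(iii)] If $g$ is tame, so is $\hat\ex(g|z)=\int g\hat f\,\dd x$, and
  $\|\hat\ex(g|Z)-\ex(g|Z)\|=\tO(n^{-1/3})$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
Take $t^*$ and $A$ from Lemma \ref{riesz}, for a fixed $\beta$ and the given $\chi$. Put
$u^\circ=u^\circ_{t^*,a^*}$ and
\[
  \hat u=-\hat r\{t^{*\top}z\,\bar\Lambda+A(\bar\Lambda)\},\qquad
  \hat u^\circ=\hat u-\hat\ex(\hat u|z).
\]
With probability tending to one, $\hat\theta$ is interior to $\Theta$. The step function
$\hat\Lambda+c_0$ maximizes the likelihood too, and it remains monotone when
$\epsilon A(\hat\Lambda+c_0)$ is added for small $|\epsilon|$. Differentiating along this path,
with $\hat\theta+\epsilon t^*$ as regression parameter, gives $\Pn\hat u^\circ=0$. This holds
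for all $t^*$ and $A$ at once, so they may be random.

By \eqref{smooth}, \eqref{trunc} and Lemma \ref{rates}(i) and (iii), $\hat u^\circ$ is tame and
$\|\hat u^\circ-u^\circ\|=\tO(n^{-1/3})$. The functions $j$, $\ex(S|Z=z)$ and $\ex(A(S)|Z=z)$
are factors of type (b), by differentiation in $\theta^\top z$. So $u^\circ1_I$ and
$\psi_\chi1_I$ are tame as well. Lemma \ref{emp} and \eqref{trunc} now give
$\Pn\psi_\chi=\tO(n^{-1/2})$ and
\[
  0=\Pn u^\circ+P\hat u^\circ+R_n .
\]
Since $\int\hat u^\circ\hat f\,\dd x=0$, Lemma \ref{rates} yields
\[
  -P\hat u^\circ=P[(e^\ell-1)\hat u^\circ]+R_n=P[\ell\,\hat u^\circ]+R_n
  =P[\ell\,u^\circ]+R_n=P[u_{\delta,d}\,u^\circ]+R_n .
\]
In the last step we used that $u^\circ$ is orthogonal to functions of $Z$. By \eqref{rep},
\begin{equation}\label{key}
  \beta^\top\delta+H[\bar\chi\,m_{\delta,d}]=\Pn u^\circ+R_n .
\end{equation}
The choice $\chi=0$ proves the claim about $\hat\theta$.

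Next let $\beta=0$. By Lemma \ref{rates}(ii), $\ex(\ell|Z)=-\ex(\omega(\ell)|Z)+O_P(n^{-2})$,
and hence $Q|m_{\delta,d}-\alpha|=R_n$. So \eqref{key} reads
$H[\bar\chi\alpha]=\Pn u^\circ_\chi+R_n$. Because $\alpha\ge-C$, we have
$|e^{-\alpha}-1|\le C|\alpha|$ and $\omega(-\alpha)\le C\alpha^2$. Lemma \ref{emp} therefore
gives
\[
  \hat H\bar\chi=\Pn[\bar\chi je^{-\alpha}]=\Pn[\bar\chi j]+H[\bar\chi(e^{-\alpha}-1)]+R_n
  =\Pn[\bar\chi j-u^\circ_\chi]+R_n .
\]
Subtract $H\bar\chi=-\kappa(\chi)$ and note that $(\hat H-H)\bar\chi=(\hat H-H)\chi$.
\end{proof}

\section{Restricted core distribution of the covariates}\label{restricted}
\subsection{Model representation}
From now on one of the following is assumed.
\begin{itemize}
\item[(H1)] $H$ is known, and the covariates have been centered so that $\ex W=0$.
\item[(H2)] $\ex W=0$, and $H$ is otherwise unknown.
\item[(H3)] $W=(W_1,W_2)$ with independent subvectors whose distributions are unknown.
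\end{itemize}
Put $\varrho=|\theta|$ under (H1) and (H2). Under (H3) put $\varrho=|\theta_1||\theta_2|$ and
$r_i=e^{\theta_i^\top w_i}$, where $\theta=(\theta_1,\theta_2)$.

Let $\mathcal N$ be the space of functions with mean zero in $\mathcal L_2(H)$ that are
orthogonal to the scores for $H$. Under (H1) it consists of all functions with mean zero, under
(H2) it is spanned by the coordinates of $W$, and under (H3) it consists of all $\nu$ with
$\ex(\nu|W_1)=\ex(\nu|W_2)=0$.

Fix a point of $\mathcal P_K$ with $\tau$ interior to $\mathcal T$. For $\epsilon\downarrow0$
consider the paths $\theta+\epsilon t$ and $\Lambda+\epsilon A(\Lambda)$, with $A$ bounded and
Lipschitz and $A(0)\ge0$. Let the covariate distribution be $H$ under (H1), $(1+\epsilon b)H$
with $H[wb]=0$ under (H2), and $(1+\epsilon b_1(w_1))(1+\epsilon b_2(w_2))H$ under (H3). Here
$b,b_1,b_2$ are bounded with mean zero, and we set $b=0$ under (H1) and $b=b_1+b_2$ under (H3).
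By Lemma \ref{basic}(i) and dominated convergence these paths are Hellinger differentiable.
With $a=A(\Lambda)$, their score and the derivative of $\log\tau$ are
\begin{equation}\label{score}
  \dot l=u_{t,a}+b-\ex(u_{t,a}+b),\qquad
  \frac{\dd}{\dd\epsilon}\log\tau\Big|_{\epsilon=0}=\ex(u_{t,a}+b).
\end{equation}
The scores form a convex cone, whose closed linear span is denoted by $\dot{\mathcal P}$. If
$\Lambda(x)>0$ for all $x>0$, the functions with $A(0)=0$ generate the same space. So the bound
below is not an effect of allowing an atom of $T$ at zero.

\begin{definition}
A gradient of $\log\tau$ is a function $\psi\in\mathcal L_2(P)$ with
$\ex[\psi\dot l]=\ex(u_{t,a}+b)$ for all these paths. The efficient influence function
$\tilde l$ is the projection of any gradient on $\dot{\mathcal P}$, and
$\sigma^2=\|\tilde l\|^2$ is the information bound. An estimator $T_n$ of $\tau$ is efficient if
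\[
  \log(T_n/\tau)=\Pn\tilde l+o_P(n^{-1/2}).
\]
\end{definition}

Such an estimator is regular and attains the bound of the convolution theorem; see Van der Vaart
(1998, Theorem 25.20 and Lemma 25.23).

\begin{theorem}\label{bound}
Let $\varrho>0$. Then $\log\tau$ has a gradient, $0<\sigma^2<\infty$, and
$\tilde l=\psi_{\nu^*}$ for some $\nu^*\in\mathcal N$ with $\kappa(\nu^*)=1$. Moreover,
\begin{equation}\label{inner}
  \ex[\psi_\nu\tilde l\,]=\kappa(\nu)\sigma^2,\qquad \nu\in\mathcal N.
\end{equation}
\end{theorem}
\begin{proof}
For $\nu\in\mathcal N$, \eqref{rep} and \eqref{psi} give
\begin{equation}\label{grad}
  \ex[\psi_\nu\dot l]=H[\bar\nu b]+\kappa(\nu)\ex(u_{t,a}+b)=\kappa(\nu)\ex(u_{t,a}+b).
\end{equation}
Take $\nu=\theta^\top w$ under (H1) and (H2), and $\nu=(r_1-Hr_1)(r_2-Hr_2)$ under (H3). Then
$\kappa(\nu)>0$, so $\psi_\nu/\kappa(\nu)$ is a gradient. The derivative in \eqref{score} is
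nonzero for $t=0$, $a=1$, $b=0$, so $\sigma>0$. By \eqref{grad}, $\psi_\nu-\kappa(\nu)\tilde l$
is orthogonal to $\dot{\mathcal P}$, which proves \eqref{inner}.

Let $q=\ex(\tilde l|Z)$ and $\nu^*=1+(q-1)/j$, so that $H\nu^*=0$. The gradient property with
$t=0$ and $a=0$ gives $H[\nu^*b]=0$ for all admissible $b$. Hence $\nu^*\in\mathcal N$. With
$b=0$ it gives
\[
  \ex[(q-\tilde l)u_{t,a}]=H[(\nu^*-1)m_{t,a}].
\]
The choice $t=0$, $a=1$ shows that $H[(\nu^*-1)r]=0$. So $\bar\nu^*=\nu^*-1$ and
$\kappa(\nu^*)=1$. Both $q-\tilde l$ and $u^\circ_{\nu^*}$ lie in the closed space of all
$u^\circ_{t,a}$ with $a$ a function of $S$, and they have the same inner products with a set
that spans a dense part of it. Thus they are equal, and $\tilde l=\psi_{\nu^*}$.
\end{proof}

Under (H1) the bound is explicit. By \eqref{score}, $\sigma^2$ is the supremum of
$(\ex u_{t,a})^2/\var\,u_{t,a}$, so $1/(1+\sigma^2)$ is the infimum of $\|1+u_{t,a}\|^2$. Write
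$g^\perp=g-r\,\ex(gr|X)/\ex(r^2|X)$. Minimizing over $a$ gives
\[
  \frac1{1+\sigma^2}=\min_{t\in\mathbb R^k}\big\|(1-r\,t^\top Z\,S)^\perp\big\|^2 .
\]
Let $\theta\to0$ within $\mathcal P_K$, with $\Lambda$ and $H$ fixed. Since
$1^\perp=(1-r)^\perp$, and $X$ and $Z$ are independent in the limit, dominated convergence gives
\[
  \sigma^2\sim\frac{\ex S^2}{\var\, S}\cdot\frac{1}{\var(\theta^\top W)} .
\]
For a Weibull baseline with shape $\gamma$ the first factor tends to $1+1/\gamma$.

\subsection{Existence of a rate optimal estimator of $\tau$}
Let $\Phi(H)$ be the mean vector of $H$ under (H1) and (H2), and the matrix $\cov_H(W_1,W_2)$
under (H3). It vanishes on the model. Let $\tilde c$ minimize the Euclidean norm
$|\Phi(\hat H_c)|$ over all $c$ with $\hat\tau_c\in\mathcal T$, and put
$\tilde\tau=\hat\tau_{\tilde c}$ and $\tilde H=\hat H_{\tilde c}$.

\begin{theorem}\label{minimax}
Assume one of {\rm(H1)--(H3)}, let $H_*$ satisfy it, and let $\varepsilon_n$ be given by
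\eqref{rate}. Uniformly over the part of $\mathcal P_K$ where this assumption holds,
\[
  \log(\tilde\tau/\tau)=O_P(\varepsilon_n(\theta)).
\]
Conversely, if $K$ is large enough, there is an $\epsilon_0>0$ such that for every $n$, every
$\theta$ allowed by {\rm(C2)} and every estimator $T_n$,
\[
  \sup P\big(|\log(T_n/\tau)|\ge\epsilon_0\,\varepsilon_n(\theta)\big)\ge1/4,
\]
where the supremum is over the same set with $\theta$ held fixed.
\end{theorem}
\begin{proof}
By \eqref{slope}, the minimization is over values $c_0+c$ with $|c|\le C$, and $c=0$ is among
them. We first show that in this range
\begin{equation}\label{trans}
  |\Phi(H_c)|\ge\varrho\,|c|/C.
\end{equation}
Under (H1) and (H2) this follows from
\[
  \frac{\dd}{\dd c}\,\theta^\top\Phi(H_c)=\cov_{H_c}(\theta^\top W,e^{\theta^\top W})
  \ge|\theta|^2/C.
\]
Under (H3) let $Y_i=\theta_i^\top W_i$, and let primes denote independent copies under $H$.
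Exchanging $W_2$ and $W_2'$ shows that
\[
  \theta_1^\top\Phi(H_c)\theta_2=\frac{\ex\big[(Y_1-Y_1')(Y_2-Y_2')
  \{e^{c(r_1r_2+r_1'r_2')}-e^{c(r_1r_2'+r_1'r_2)}\}\big]}{4(He^{cr})^2}.
\]
The exponents differ by $c(r_1-r_1')(r_2-r_2')$. So the integrand has the sign of $c$, and its
modulus is at least $|c|(Y_1-Y_1')^2(Y_2-Y_2')^2/C$. By independence
$|\theta_1^\top\Phi(H_c)\theta_2|\ge|c|\,|\theta_1|^2|\theta_2|^2/C$, which proves
\eqref{trans}.

Let $v$ be a monomial of degree at most two. Then
$\hat H_{c_0+c}v=\hat H[ve^{c\hat r}]/\hat He^{c\hat r}$. By Theorem \ref{main}, uniformly in
$|c|\le C$,
\[
  \hat H[ve^{c\hat r}]=H[ve^{cr}]+\sum_{i\ge0}\frac{c^i}{i!}\,\Pn\psi_{vr^i}+O_P(n^{-1/2}).
\]
As $\ex|\Pn\psi_{vr^i}|\le C^{i+1}n^{-1/2}$, the series is uniformly $O_P(n^{-1/2})$. Hence
\[
  \sup_{|c|\le C}|\Phi(\hat H_{c_0+c})-\Phi(H_c)|=O_P(n^{-1/2}).
\]
Comparing $\tilde c$ with $c_0$ and using \eqref{trans}, we find
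$\varrho|\tilde c-c_0|=O_P(n^{-1/2})$. The upper bound follows by \eqref{slope}.

For the lower bound let $P$ have $H=H_*$ and $\Lambda(x)=\lambda x$, with $\lambda$ such that
$\tau$ is the midpoint of $\mathcal T$. Put $g=r-1$ under (H1) and (H2), and
$g=(r_1-1)(r_2-1)$ under (H3). Then $\sup|g|\le C\varrho$. Let $P'$ have cumulative hazard
$\Lambda+c$ and covariate distribution proportional to $e^{c(r-g)}H$, where
$c=\epsilon\,\varepsilon_n(\theta)$ with $\epsilon$ a small constant. This distribution obeys
the restriction, because $r-g$ equals $1$ or $r_1+r_2-1$. We have
\[
  \frac{\dd P'}{\dd P}=\frac{e^{-cg}}{Qe^{-cg}},\qquad
  \frac{\tau'}{\tau}=\frac{Qe^{-cg}}{He^{c(r-g)}}\le\exp\{-c(\min r-2\sup|g|)\}.
\]
So the Kullback--Leibler divergence is at most $Cc^2\varrho^2\le C\epsilon^2/n$. If
$\sup|g|\le\min r/4$, then $|\log(\tau'/\tau)|\ge c/C$. Otherwise $\varrho\ge1/C$, and the same
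two bounds hold when $P'$ is obtained instead by multiplying $\lambda$ by $1+\epsilon/\sqrt n$.
For large $K$ and small $\epsilon$ both points lie in $\mathcal P_K$, and by Pinsker's
inequality the $n$-fold products are at total variation distance at most $1/2$. The usual two
point argument completes the proof.
\end{proof}

As in Proposition \ref{neg}, $\Lambda+c$ may be approximated by $\Lambda+c\min(1,Nx)$, so the
lower bound needs no atom at zero. Thus $\tau$ can be estimated uniformly consistently if and
only if $\sqrt n\varrho\to\infty$.

The upper bound used only \eqref{trans} and the fact that $\Phi$ is a Lipschitz function of
finitely many moments. For instance, let $W$ be an allele count in Hardy--Weinberg equilibrium
with unknown allele frequency, and take $\Phi(H)=4H\{0\}H\{2\}-H\{1\}^2$. Then
$\Phi(H_c)=H_c\{1\}^2(\exp\{c(e^\theta-1)^2\}-1)$, and the upper bound holds with
$\varrho=\theta^2$.

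\subsection{Existence of an efficient estimator of $\tau$}
The estimator $\tilde\tau$ will be improved in one step, with an estimate of $\nu^*$. No sample
splitting is needed.

Let $\mathcal V_n$ be the set of polynomials in $z$ of degree at most $\sqrt{\log\log n}$ with
coefficients in $[-\log n,\log n]$. Define a linear map $\pi$ from the polynomials onto a dense
subspace of $\mathcal N$ as follows. Under (H1), $\pi v=v-Hv$. Under (H2), $\pi v$ is the
homogeneous linear part of $v$. Under (H3), for monomials $v=v_1(z_1)v_2(z_2)$,
\[
  \pi v=(v_1-Hv_1)(v_2-Hv_2).
\]
Under (H3) let $\hat\pi$ be the same map with $\tilde H$ in place of $H$. Otherwise let
$\hat\pi=\pi$.

By \eqref{rep} and \eqref{psi},
\begin{equation}\label{var}
  \|\psi_\chi\|^2=\var(\bar\chi j)+\sup_{t,a}\,
  \ex\big[2\bar\chi j\,m_{t,a}-u_{t,a}^2+m_{t,a}^2\big].
\end{equation}
Let $\hat\kappa(\chi)$ and $\hat\Gamma(\chi)$ be $\kappa(\chi)$ and the right hand side of
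\eqref{var}, computed at the fitted parameter $(\hat\theta,\hat\Lambda+\tilde c,\tilde H)$.
Under this parameter $Z$ has its empirical distribution and $X$ has conditional density
$\hat f$. In $\hat\Gamma$ the supremum is restricted to pairs for which $|t|$, $\sup|a|$ and
the total variation of $a$ are at most $(\log n)^5$. Let $\hat v$ maximize
$2\hat\kappa(\hat\pi v)-\hat\Gamma(\hat\pi v)$ over $\mathcal V_n$, and define
\begin{equation}\label{onestep}
  \tau^*_n=\tilde\tau\,\exp\Big\{\frac{\tilde H[\hat\pi\hat v]}{\hat\kappa(\hat\pi\hat v)}\Big\}.
\end{equation}

\begin{theorem}\label{eff}
Assume one of {\rm(H1)--(H3)}. At every point that satisfies {\rm(C1)--(C4)} for some $K$, with
$\tau$ interior to $\mathcal T$ and $\varrho>0$, the estimator $\tau_n^*$ is efficient.
Furthermore, $1/\hat\kappa(\hat\pi\hat v)$ is a consistent estimator of $\sigma^2$.
\end{theorem}

The effect of the substitutions is described by the next lemma.

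\begin{lemma}\label{plug}
Under the conditions of Theorem \ref{eff}, uniformly in $v\in\mathcal V_n$,
\begin{gather}
  \hat\kappa(\hat\pi v)=\kappa(\pi v)+\tO(n^{-1/2}),\qquad
  \hat\Gamma(\hat\pi v)=\|\psi_{\pi v}\|^2+\tO(n^{-1/3}),\label{p1}\\
  \tilde H[\hat\pi v]=\Pn\psi_{\pi v}-\kappa(\pi v)\log(\tilde\tau/\tau)+R_n.\label{p2}
\end{gather}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{eff}]
Let $l^*=\tilde l/\sigma^2$ be the efficient score. By \eqref{inner},
\[
  2\kappa(\pi v)-\|\psi_{\pi v}\|^2=\sigma^{-2}-\|\psi_{\pi v}-l^*\|^2 .
\]
Let $v_n$ maximize this nonrandom criterion over $\mathcal V_n$. Then $\psi_{\pi v_n}$ is the
projection of $l^*$ on a convex set. It tends to $l^*$ in $\mathcal L_2(P)$, by Theorem
\ref{bound} and because the sets $\pi\mathcal V_n$ increase to a dense subset of $\mathcal N$.
The projection inequality and \eqref{p1} give
\[
  \|\psi_{\pi\hat v}-\psi_{\pi v_n}\|^2\le\|\psi_{\pi\hat v}-l^*\|^2-\|\psi_{\pi v_n}-l^*\|^2
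  =\tO(n^{-1/3}).
\]
This difference lies in a nonrandom linear space of functions with mean zero, of dimension
$N\le\log n$ for large $n$. Expansion in an orthonormal basis shows that
$|\Pn g|\le\|g\|\,O_P(\sqrt{N/n})$ uniformly on that space. Hence
\[
  \Pn\psi_{\pi\hat v}=\Pn l^*+o_P(n^{-1/2}).
\]
By \eqref{inner} and \eqref{p1}, both $\kappa(\pi\hat v)$ and $\hat\kappa(\hat\pi\hat v)$ tend
to $\sigma^{-2}$ in probability. By Theorem \ref{minimax},
$\log(\tilde\tau/\tau)=O_P(n^{-1/2})$. Inserting \eqref{p2} in \eqref{onestep} now gives
$\log(\tau^*_n/\tau)=\Pn\tilde l+o_P(n^{-1/2})$.
\end{proof}

Unlike the rate in Theorem \ref{minimax}, efficiency has been established here at fixed
parameter values only.

\section{Remaining proofs}\label{append}
{\bf Proof of Lemma \ref{basic}.}\\
(i) Let $r_-$ and $r_+$ be the extremes of $r$ on $\mathcal Z$, and put $L(s)=He^{-sr}$ and
$p=1+1/K$. By compactness, balls of a given radius centered in $\mathcal Z$ have $H_*$-measure
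bounded away from zero. So for each $\eta>0$ there is a constant $C_\eta$ with
\begin{equation}\label{lap}
  e^{-(r_-+\eta)s}\le C_\eta L(s),\qquad s\ge0.
\end{equation}
Markov's inequality and (C3) give $L(\Lambda(x))\le Kx^{-p}$. Fix $\eta$ so small that
$p(r_--\eta)/(r_-+\eta)\ge(1+p)/2$ for all $\theta\in\Theta$. Then
$e^{-(r_--\eta)\Lambda(x)}\le\min(1,Cx^{-(1+p)/2})$, and so
\begin{equation}\label{tail}
  \int_0^\infty e^{-(r_--\eta)\Lambda(x)}\dd x\le C.
\end{equation}
Hence $\mu\le C$, and $\tau$ exceeds the length of $\{\Lambda\le s\}$ by at most
$Ce^{-\eta s}$. Since $\tau\in\mathcal T$, this gives the claim on the length, and with it
$\mu\ge1/C$. Now \eqref{tail} yields $\ex(e^{\eta S}|Z=z)\le C$. These bounds hold for every
value of $r(z)$ in $[r_-,r_+]$. The marginal density of $X$ is $L(\Lambda)/\tau$. By \eqref{lap}
with $\eta/2$, the ratio of $f(x|z)$ to this density is at most $Ce^{\eta\Lambda(x)/2}$. The
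bound on $\ex(a|Z=z)$ follows by Cauchy--Schwarz.

(ii) Let $F$ be the distribution with density proportional to $e^{-r_+\Lambda}$. Then
$F\times Q\le CP$. Under $F\times Q$, the function $(g-Qg)(S-FS)$ is orthogonal to all sums of a
function of $X$ and a function of $Z$. Thus
\[
  \var\, g\cdot\var_FS\le C\|gS+a+b\|^2 .
\]
Let $S'$ be an independent copy of $S$. By (C4) and (i) there is a constant $s_1$ such that
$\ex[(S-S')^21_{\{S,S'\le s_1\}}]\ge1/K$. On $\{\Lambda\le s_1\}$ the density of $X$ is at most
$C$ times that of $F$. So $\var_FS\ge1/C$.

(iii) Divide $u_{t,a}+b$ by $-r$ and apply (ii) with $g=t^\top Z$. This bounds $|t|$, and hence
$\|a-b/r\|$, by $C\|u_{t,a}+b\|$. Under $F\times Q$ the terms $a$ and $b/r$ are independent, so
$\var(b/r)\le C\|a-b/r\|^2$. Take $c=Q[b/r]$.\hfill$\Box$

\bigskip\noindent
{\bf Proof of Lemma \ref{emp}.}\\
Let $B_n$ denote powers of $\log n$ with exponents depending on $D$. Each of the three classes
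of factors has $\mathcal L_2(P)$ bracketing entropy at most $B_n/\epsilon$. For (a) and (b) this
follows from Theorems 2.7.5 and 2.7.1 of Van der Vaart and Wellner (1996), with a grid for
$\vartheta$. For (c) a grid for the coefficients suffices. The bound carries over to sums of
products, as the factors are bounded.

Lemma 3.4.2 of the same book concerns functions bounded by $M$ with norm less than $\epsilon$.
It bounds $\ex\sup\sqrt n|(\Pn-P)g|$ by a multiple of $J\{1+JM/(\epsilon^2\sqrt n)\}$, where $J$
is the bracketing entropy integral up to $\epsilon$. Here $J\le B_n\sqrt\epsilon$, so
\[
  \ex\sup_{\|g\|<\epsilon}|(\Pn-P)g|\le B_n\sqrt{\epsilon/n},\qquad
  n^{-1/3}\le\epsilon\le B_n .
\]
Applying this to $O(\log n)$ dyadic values of $\epsilon$ gives
\begin{equation}\label{mod}
  |(\Pn-P)g|\le\tO(1)\,\big(n^{-1/2}\|g\|^{1/2}+n^{-2/3}\big),
\end{equation}
which proves the first two claims.

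For the third, $\omega(y)\ge y^2/(2+|y|)$ gives $\|g\|^2\le\tO(1)P\omega(g)$. By the assumptions
and \eqref{mod},
\[
  P\omega(g)\le(\Pn-P)g+R_n\le\tO(n^{-1/2})\{P\omega(g)\}^{1/4}+R_n .
\]
Hence $P\omega(g)=R_n$.\hfill$\Box$

\bigskip\noindent
{\bf Proof of Lemma \ref{rates}.}\\
We work on events with probability tending to one. All $X_i$ lie in $I$, which has length at most
$n^C$ by \eqref{tail}. As $X$ has a bounded density, $X_{(1)}\ge n^{-2}$. Therefore
$n^{-2}\le\hat\mu\le n^C$.

Let $s=\hat\Lambda(X_{(n)})$ and $J=\{\hat\Lambda=s\}$. If $s>0$, the value on $J$ can be varied
in both directions. This gives $\Pn[\hat r1_J]=\Pn[\hat r\,\hat\ex(1_J|Z)]$, so that
$1/(Cn)\le n^Ce^{-s/C}$. Hence $0\le\hat\Lambda\le C\log n$ on $(0,X_{(n)}]$. Let $\Lambda_1$
equal $\hat\Lambda$ on this interval and $C_1\log n$ beyond it, and define
\[
  \alpha_1=\log(\hat\mu/\mu),\qquad \ell_1=r\Lambda-\hat r\Lambda_1-\alpha_1,\qquad
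  \ell=\ell_11_I .
\]
As functions of $\hat\theta^\top z$, $\log\hat\mu$ has derivative
$-\hat r\,\hat\ex(\hat\Lambda|z)$, and $\hat\ex(g(X)|z)$ has derivative $-\hat r$ times the
fitted conditional covariance of $g$ and $\hat\Lambda$. Likewise $\log\mu$ has a bounded
derivative in $\theta^\top z$. So $\ell$ is tame, and $\hat\ex(\cdot|z)$ preserves tameness.

On $(0,X_{(n)}]$ we have $e^\ell f=\hat f$. The integral of $e^\ell f$ over the rest of $I$ is
at most $n^{-2}$ if the constant $C_1$ is large, and outside $I$ we use \eqref{trunc}. This
proves the first claim of (ii). By maximality $\Pn\ell\ge0$. So Lemma \ref{emp} gives
$P\omega(\ell)=R_n$ and $\|\ell\|=\tO(n^{-1/3})$. Moreover,
\[
  \int|\hat f-f|\,\dd x=2\int(f-\hat f)_+\,\dd x\le2\,\ex(|\ell|\,|Z=z)+Cn^{-2},
\]
which completes the proof of (iii).

By \eqref{trunc}, $\|\ell-\ell_1\|=\tO(n^{-1})$. Lemma \ref{basic}(ii), applied to
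$\ell_1/\hat r$, gives $\var\, e^{-\delta^\top Z}=R_n$. Hence $\delta=\tO(n^{-1/3})$. With
$d_1=\Lambda_1-\Lambda$ we have
\begin{equation}\label{lin}
  \ell_1=u_{\delta,d_1}-\alpha_1-(\hat r-r-r\,\delta^\top z)\Lambda-(\hat r-r)d_1 .
\end{equation}
Since $\|d_1\|\le C\log n$, it follows that $\|u_{\delta,d_1}-\alpha_1\|=\tO(n^{-1/3})$. By
Lemma \ref{basic}(iii) there is a $c_1$, with $|c_1|\le C\log n$, such that
\begin{equation}\label{c1}
  \|d_1+c_1\|+\|\log(\hat\mu_{c_1}/\mu)\|=\tO(n^{-1/3}).
\end{equation}

On the interval $\{\Lambda\le C\}$ of Lemma \ref{basic}(i) the density of $X$ is at least $1/C$.
So the part of it where $x>X_{(n)}$ or $|d_1+c_1|>1$ has Lebesgue measure $o_P(1)$.
Consequently $\hat\mu_{c_1}\ge1/C$, and $1/\hat\mu_{c_1}$ is tame. Lemma \ref{emp} and
\eqref{c1} give
\[
  1/\hat\tau_{c_1}=Q[1/\mu]+\tO(n^{-1/3})=1/\tau+\tO(n^{-1/3}).
\]
By \eqref{slope}, $c_1-c_0=\tO(n^{-1/3})$, so $c_1$ may be replaced by $c_0$ in these
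statements. This proves (i) with $\bar\Lambda=\Lambda_1+c_0$. Finally,
$\ell_1=r\Lambda-\hat r\bar\Lambda-\alpha$, so \eqref{lin} also holds with $d,\alpha$ in place
of $d_1,\alpha_1$. Its last two terms then have norm at most $C|\delta|(|\delta|+\|d\|)=R_n$.
This completes the proof of (ii).\hfill$\Box$

\bigskip\noindent
{\bf Proof of Lemma \ref{plug}.}\\
By Theorem \ref{minimax} and \eqref{slope}, $c=\tilde c-c_0=O_P(n^{-1/2})$. For tame $\chi$,
Taylor expansion in $c$ gives
\[
  \tilde H\chi=\hat H\chi+c\,\cov_{\hat H}(\chi,\hat r)+\tO(n^{-1}),\qquad
  \log(\tilde\tau/\tau)=-c\,\hat H\hat r+O_P(n^{-1}).
\]
With Theorem \ref{main} this yields
\begin{equation}\label{tilde}
  (\tilde H-H)\chi=\Pn\psi_\chi-\kappa(\chi)\log(\tilde\tau/\tau)+R_n=\tO(n^{-1/2}).
\end{equation}
The number of monomials in $\mathcal V_n$ and their maxima on $\mathcal Z$ are at most
$(\log n)^{o(1)}$. So $\pi v$ and $\hat\pi v$ are tame, $\sup|\pi v|\le(\log n)^2$ for large
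$n$, and $\sup|\hat\pi v-\pi v|=\tO(n^{-1/2})$. The first claim of \eqref{p1} follows from
\eqref{tilde}. So does \eqref{p2}, because $H[\pi v]=0$ and, for a monomial under (H3),
\[
  \tilde H[\pi v-\hat\pi v]=(\tilde H-H)v_1\cdot(\tilde H-H)v_2=\tO(n^{-1}).
\]

For $\chi=\pi v$ the supremum in \eqref{var} is attained at the pair of Lemma \ref{riesz}. By
\eqref{smooth}, the pair $(t^*,a^*1_I)$ obeys the bounds $(\log n)^5$ for large $n$. By
\eqref{trunc}, restricting the supremum therefore changes \eqref{var} by $\tO(n^{-1})$ at most.

Now let $(t,a)$ be any random pair that obeys these bounds. By Lemma \ref{rates}, the fitted
versions of $u_{t,a}$ and $j$ are the tame functions
\[
  \hat u=-\hat r\{t^\top z(\bar\Lambda+c)+a\},\qquad
  \hat\jmath=(\tilde\tau/\tau)\,je^{c\hat r-\alpha},
\]
and they are within $\tO(n^{-1/3})$ of $u_{t,a}$ and $j$ in $\mathcal L_2(P)$. By \eqref{tilde},
the fitted version of $\bar\chi$ is uniformly within $\tO(n^{-1/2})$ of $\bar\chi$. The fitted
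criterion is built from empirical means of products of this function, $\hat\jmath$,
$\hat\ex(\hat u|z)$ and $\hat\ex(\hat u^2|z)$, all of which are tame. Replace $\Pn$ by $P$ using
Lemma \ref{emp}. Then replace $\hat\ex$ by $\ex$ using Lemma \ref{rates}(iii). Finally replace
the fitted functions by the true ones using Cauchy--Schwarz. Each step costs $\tO(n^{-1/3})$,
uniformly in $v$, $t$ and $a$. This proves the second claim of \eqref{p1}.\hfill$\Box$

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}\small
\item Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment
restrictions. \emph{J. Econometrics} 34, 305--334.
\item Chan, K.C.G. (2013). Survival analysis without survival data: connecting length-biased and
case-control data. \emph{Biometrika} 100, 764--770.
\item Donoho, D.L. (1988). One-sided inference about functionals of a density.
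\emph{Ann. Statist.} 16, 1390--1420.
\item Huang, J. (1996). Efficient estimation for the proportional hazards model with interval
censoring. \emph{Ann. Statist.} 24, 540--568.
\item Keiding, N. (1991). Age-specific incidence and prevalence: a statistical perspective.
\emph{J. Roy. Statist. Soc. A} 154, 371--412.
\item Keiding, N., Hansen, O.K.H., S{\o}rensen, D.N. and Slama, R. (2012). The current duration
approach to estimating time to pregnancy. \emph{Scand. J. Statist.} 39, 185--204.
\item Klaassen, C.A.J., Mokveld, P.J. and Van Es, B. (2003). Efficient estimation in the
accelerated failure time model under cross sectional sampling. arXiv:math/0305234.
\item Kulikov, V.N. and Lopuha\"a, H.P. (2006). The behavior of the NPMLE of a decreasing density
near the boundaries of the support. \emph{Ann. Statist.} 34, 742--768.
\item McLain, A.C., Sundaram, R., Thoma, M. and Buck Louis, G.M. (2014). Semiparametric modeling
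of grouped current duration data with preferential reporting. \emph{Statist. Med.} 33,
3961--3972.
\item Roy, P., Fine, J.P. and Kosorok, M.R. (2019). Efficient estimation of accelerated lifetime
models under length-biased sampling. arXiv:1904.02624.
\item Van der Vaart, A.W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Van der Vaart, A.W. and Wellner, J.A. (1996). \emph{Weak Convergence and Empirical
Processes}. Springer.
\item Van Es, B., Klaassen, C.A.J. and Oudshoorn, K. (2000). Survival analysis under cross
sectional sampling. \emph{J. Statist. Plann. Inference} 91, 295--312.
\item Woodroofe, M. and Sun, J. (1993). A penalized maximum likelihood estimate of $f(0+)$ when
$f$ is non-increasing. \emph{Statist. Sinica} 3, 501--515.
\item Yashin, A.I. et al. (1999). Genes, demography, and life span: the contribution of
demographic data in genetic studies on aging and longevity. \emph{Amer. J. Hum. Genet.} 65,
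1178--1193.
\end{list}
\end{document}
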